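# Classes of service that do not move under technological change: is Decoupling necessary?

Claude

*Autonomous unpublished manuscript*

## Abstract

In Lehmann's model of competition between classes of service, $w$ units of traffic cost $cw^s$, with $0<s<1$. If demand is a function of quality times a function of price (Decoupling), the class boundaries do not depend on $c$. We prove a converse, for positive continuous demand and for prices at which a price increase improves the ratio of revenue to cost.

Suppose that above every quality $a$ competition selects a unique finite quality $T(a)$, the same for all $c$, and let $q_0=\inf T$. Then the responses of demand to a price change at any two qualities $q'\ge q>q_0$ agree within a factor $1-(q_0/q)^{s/(1-s)}$. This factor is best possible.

If qualities range over $(0,\infty)$ and $q_0=0$, Decoupling holds exactly. In that setting every increasing homeomorphism $T$ with $T(a)>a$ comes, for each $s$, from exactly one distribution of demand up to scale, and one limiting price ratio determines $s$. When class widths are bounded below on a logarithmic scale, the converse is stable under small movements of the boundaries.

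## 1 Introduction

### 1.1 Background

A network sells a basic service and a premium service. Some years later its equipment costs a tenth of what it did, and both services are much cheaper. Should the line between them still be in the same place?

Lehmann [9] gave a model in which it is. Each customer needs some minimal quality, each provider sells a single quality, and the provider who can break even at the lowest price wins. His First Law says that the winning quality does not depend on the price of equipment. It rests on the assumption, called Decoupling, that a change of price multiplies demand by the same factor at all qualities. This is a strong assumption: the customers who need the best service might well be those who care least about its price.

Could the boundaries stay in place for some other reason? How much does an observer learn about demand by seeing where they are? Can he learn the size of the economies of scale?

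These questions run the model backwards. They bear on both of the challenges with which [9] closes: understanding markets without Decoupling, and estimating the parameters of real markets.

### 1.2 Main results

Suppose customers up to quality $a$ are already served. Let $T(a)$ be the quality of the class that competition opens above them. We assume it is finite and unique, and say that boundaries are *fixed* if, for every $a$, it does not depend on the technology. Put $q_0=\inf T$. When qualities start at $1$, as in [9], $q_0$ is the quality of the lowest class. The following results hold under the assumptions of Section 3.

- **Fixed boundaries force Decoupling, up to a sharp error.** For qualities $q'\ge q>q_0$, the responses of demand to a price change agree within a factor $1-(q_0/q)^{s/(1-s)}$. The shape of demand and the widths of the higher classes play no role. For $s=2/3$, Decoupling holds to about one percent above $10q_0$.
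- **All the freedom lies in the lowest class.** When qualities start at $1$, demand on $[1,q_0]$ need only be consistent with the choice of that class. The boundaries then determine it everywhere else.
- **Without a lowest class, the market can be recovered.** If qualities range over $(0,\infty)$ and $q_0=0$, Decoupling is exact. Every increasing homeomorphism $T$ with $T(a)>a$ occurs, for every $s$, for exactly one distribution of demand up to scale. So the boundaries say nothing about $s$. One limiting price ratio between neighboring classes determines it.
- **The converse is stable.** If classes are not too narrow and their boundaries move by a small relative amount $\varepsilon$, the additional logarithmic error is $O(\varepsilon(1+\ln(q'/q)))$, above the three lowest classes.

## 2 Previous work

The model, the implication from Decoupling to fixed boundaries, and the computation of boundaries and prices for power laws are due to Lehmann [9], who started from Odlyzko's work on Paris Metro Pricing [11]. We know of no earlier study of the converse.

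Our problem leads to the equation $\varphi(t)=\int_{S(t)}^t\varphi$, where $S$ is continuous and increasing and $S(t)<t$. This equation has been approached from several directions.

- For a window of constant length on the whole line, the positive solutions are described by Deny's theorem [4]. This already gives the uniqueness in Section 7.1 when $T(a)=\lambda a$.
- The primitive of $\varphi$ solves the delay equation $y'(t)=y(t)-y(S(t))$. Diblík [5, 6] describes the asymptotics of such equations, for bounded delays, in terms of dominant and subdominant solutions.
- The ratio of two solutions is a moving average of its own past. Convergence criteria for such averages go back to de Bruijn [3]. Lepsveridze and Mossel [10] find a sharp threshold for discrete averages whose weights lie between two envelopes.
- In demography, convergence of the ratio is called weak ergodicity [8]. It is classically proved with the projective metric, following Birkhoff [2], and we borrow the idea of tracking the extreme ratios of two solutions. Bansaye, Cloez and Gabriel [1] obtain explicit rates from Doeblin conditions. Their applications include a renewal equation whose maximal age increases to a limit.

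So the convergence of such ratios is a familiar phenomenon, and several of these works allow more general kernels than ours. What appears to be new is the estimate of Section 5. It needs no upper or lower bound on the length of the window, no smoothness of $S$ and no comparability of the initial data. It is also optimal at every point, constant included.

## 3 Model and assumptions

Qualities range over an interval $I$, which is either $[1,\infty)$, as in [9], or $(0,\infty)$. Serving a mass $D$ of requests at quality $b$ costs $c(bD)^s$. Here $c>0$ is the technological constant and $0<s<1$. We write
$$\gamma=\frac{s}{1-s}.$$

At price $p>0$, requests for quality $q$ have density $d(q,p)$. The function $d$ is positive, continuous, and decreasing in $p$. We consider prices in an interval $P=(0,\bar p)$, with $0<\bar p\le\infty$, that has the following property.

> **Rising branch.** For every $q$, the function $p\,d(q,p)^{1-s}$ is strictly increasing on $P$.

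This says that a higher price improves the ratio of revenue to cost. In the setting of [9] one may take for $P$ the interval on which the left side of the equilibrium equation increases. All statements concern prices in $P$. In particular, *Decoupling* means that $d(q,p)=f(q)h(p)$ on $I\times P$.

An *offer above* $a\in I$ is a pair $(b,p)$ with $b>a$ and $p\in P$. It attracts the mass
$$D(a,b;p)=\int_a^b d(q,p)\,dq .$$
It is *viable* if $pD\ge c(bD)^s$. It is *competitive* if it is viable and no viable offer above $a$ has a lower price. We work in the regime of differentiated classes:

> **Finite classes.** For all $a\in I$ and $p\in P$, the function $b\mapsto D(a,b;p)/b^\gamma$ attains its maximum on $(a,\infty)$.

A *market* is a pair $(s,d)$ satisfying these assumptions.

**Definition 1.** A market has *fixed boundaries* $T$ if, for every $a\in I$ and every $c>0$, every competitive offer above $a$ has quality $T(a)$.

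The definition excludes ties, and Section 6.4 shows why. It also involves every $a$, because the single sequence $1,T(1),T(T(1)),\dots$ carries too little information. That sequence is unchanged by a small perturbation of demand with integral zero and compact support inside one class. When $I=[1,\infty)$, the sequences that start in $[1,T(1))$ already display all of $T$, by Claim 2 below.

We measure departure from Decoupling by the cross ratio
$$\chi=\frac{d(q,p)\,d(q',p')}{d(q,p')\,d(q',p)}. \tag{1}$$
Decoupling holds exactly when $\chi$ is identically $1$.

Each Claim and Law below is proved by the argument that precedes it.

## 4 Beginnings

### 4.1 Eliminating the technology

A *density* is a positive continuous function $f$ on $I$. Put
$$A(a,b)=\int_a^b f,\qquad R_a(b)=\frac{A(a,b)}{b^\gamma}.$$
We say that $f$ has *successor map* $T$ if, for every $a\in I$, $T(a)$ is the unique maximizer of $R_a$ on $(a,\infty)$.

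Fix $a$. An offer $(b,p)$ is viable exactly when
$$V(b,p):=p\left(\frac{D(a,b;p)}{b^\gamma}\right)^{1-s}\ge c. \tag{2}$$
The function $V$ is continuous. It is strictly increasing in $p$, since $p^{1/(1-s)}d(q,p)$ is.

If $(b,p)$ is competitive, no $b'$ has $V(b',p)>c$, for then a slightly lower price would be viable. Hence $V(b,p)=c$ and $b$ maximizes $V(\cdot,p)$. Conversely, if $b$ maximizes $V(\cdot,p)$, then $(b,p)$ is competitive for $c=V(b,p)$.

**Claim 1.** *A market has fixed boundaries $T$ if and only if every density $d(\cdot,p)$, $p\in P$, has successor map $T$.*

### 4.2 The boundary equation

Call $T:I\to I$ *admissible* if it is continuous and strictly increasing and $T(a)>a$ for all $a$. We then write $q_0=\inf T$ and $\sigma=T^{-1}$. Thus $\sigma(b)$ is the lower boundary of the class of quality $b$. An admissible map is *two-sided* if $I=(0,\infty)$ and $q_0=0$. The power laws of the differentiated regime of [9], extended to $(0,\infty)$, have two-sided successor maps $T(a)=\lambda a$.

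Suppose $f$ has successor map $T$. At $b=T(a)$ the first order condition is $bf(b)=\gamma A(a,b)$. It determines $a$ from $b$, so $T$ is injective.

Let $a<a'$. If $T(a')<T(a)$, then
$$R_{a'}(b)=R_a(b)-A(a,a')\,b^{-\gamma}$$
would be larger at $T(a)$ than at $T(a')$, which is impossible. So $T$ is strictly increasing. Its one-sided limits at $a$ are finite and, by continuity, maximize $R_a$. They therefore equal $T(a)$. Thus $T$ is admissible and
$$b\,f(b)=\gamma\,A(\sigma(b),b)\qquad (b\in T(I)). \tag{3}$$

Conversely, let a density satisfy (3) for an admissible $T$. For $b\in T(I)$ with $b>a$,
$$R_a'(b)=\gamma\, b^{-\gamma-1}\int_{\sigma(b)}^a f, \tag{4}$$
which has the sign of $T(a)-b$. If $T$ is two-sided, this shows that $T(a)$ is the unique maximizer.

If $I=[1,\infty)$, the range $a<b<q_0$ remains. There, $R_1(b)<R_1(q_0)$ implies $R_a(b)<R_a(q_0)$, because $R_a(b)=R_1(b)-A(1,a)b^{-\gamma}$.

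**Claim 2.** *Every successor map is admissible, and its density satisfies (3). Conversely, let a density satisfy (3) for an admissible $T$. It has successor map $T$ if $T$ is two-sided, or if $I=[1,\infty)$ and $R_1(b)<R_1(q_0)$ for $1<b<q_0$.*

### 4.3 Solving the equation upwards

Fix an admissible $T$, a point $r\in T(I)$, and a bounded Borel function on $[\sigma(r),r)$, called the *data*. A *solution from $r$* is an extension $f$ of the data that is continuous on $[r,\infty)$ and satisfies (3) there. It may jump at $r$. It is also a solution from every later point.

For $b\ge r$, equation (3) reads
$$f(b)=\frac\gamma b\,A\big(\min(\sigma(b),r),\,r\big)+\frac\gamma b\int_{\max(\sigma(b),r)}^b f .$$
This is a linear Volterra equation with a bounded non-negative kernel. Successive approximation gives its unique solution, as a series that converges locally uniformly in $(\gamma,b)$. If the first term on the right is non-negative, so is every term of the series.

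Call a solution *positive* if its data have a positive lower bound. Such a solution never vanishes, since (3) would fail at its first zero.

For a positive solution put
$$g(b)=b^{1-\gamma}f(b)=\gamma\,b^{-\gamma}A(\sigma(b),b)\qquad(b\ge r).$$
This function is continuous and locally of bounded variation. If $F$ is a primitive of $f$, the product rule and (3) give $dg=-\gamma b^{-\gamma}\,d(F\circ\sigma)$. We integrate $dg$ and $dg/g$, and substitute $x=\sigma(b)$.

**Claim 3.** *Given data have a unique solution from $r$, and it is jointly continuous in $\gamma$ and $b\ge r$. It is non-negative on $[r,\infty)$ if $A(x,r)\ge0$ for all $x\in[\sigma(r),r)$. For a positive solution and $r\le b\le b'$,*
$$g(b)-g(b')=\gamma\int_{\sigma(b)}^{\sigma(b')}\frac{f(x)}{T(x)^\gamma}\,dx, \tag{5}$$
$$\ln\frac{g(b)}{g(b')}=\int_{\sigma(b)}^{\sigma(b')}\frac{f(x)}{A(x,T(x))}\,dx. \tag{6}$$
*In particular, $g$ is strictly decreasing.*

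## 5 Between two solutions

Let $f_1,f_2$ be positive solutions from $r$, for the same $T$ and $\gamma$, and let $u=f_2/f_1$. We compare the masses they give to the upper parts of a class. For $b\ge r$ put
$$\rho(x,b)=\frac{A_2(x,b)}{A_1(x,b)}\qquad(\sigma(b)\le x<b).$$
Let $m(b)$ and $M(b)$ be the infimum and the supremum over $x$. Both are positive and finite. Put
$$\theta(b)=1-\frac{m(b)}{M(b)} .$$

**The range shrinks.** The function $f_2-m(b)f_1$ is a solution from $b$. Its integral over $[x,b]$ is non-negative for every $x\in[\sigma(b),b)$. By Claim 3 it is non-negative on $[b,\infty)$.

Since $\sigma$ increases, its integral over $[x,b']$ is then non-negative whenever $b'>b$ and $\sigma(b')\le x<b'$. The same reasoning applies to $M(b)f_1-f_2$. Therefore
$$m(b)\le u\le M(b)\quad\text{on }[b,\infty),$$
$m$ is non-decreasing, and $M$ is non-increasing. So $\theta$ is non-increasing, and differentiable almost everywhere.

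**The rate at which it shrinks.** Fix $b>r$ at which $\theta$ is positive and differentiable. As $x$ tends to $b$, $\rho(x,b)$ tends to $u(b)$. By (3), $u(b)=\rho(\sigma(b),b)$. So $\rho(\cdot,b)$ extends continuously to $[\sigma(b),b]$, with equal values at the two ends.

Its maximum and minimum are therefore attained at points $x$ and $y$, respectively, of $[\sigma(b),b)$. Exchanging $f_1$ and $f_2$ exchanges these points and preserves $\theta$. We may thus assume $x<y$.

For $z$ slightly below $b$, both points lie in $[\sigma(z),z)$. Put $K(z)=\rho(y,z)/\rho(x,z)$. Then $\theta(z)\ge1-K(z)$, with equality at $z=b$. Taking left derivatives,
$$\theta'(b)\le-K'(b).$$

Write $X_i=A_i(x,b)$ and $Y_i=A_i(y,b)$. At $b$ we have $K=X_1Y_2/(X_2Y_1)$ and
$$\frac{K'}{K}=f_2(b)\left(\frac1{Y_2}-\frac1{X_2}\right)-f_1(b)\left(\frac1{Y_1}-\frac1{X_1}\right).$$
The last bracket is positive, because $x<y$. Also $f_1(b)\le f_2(b)Y_1/Y_2$, because $u(b)\ge m(b)$. Hence
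$$\frac{K'}K\ge f_2(b)\left(\frac{Y_1}{X_1Y_2}-\frac1{X_2}\right)=\frac{f_2(b)}{X_2}\left(\frac1K-1\right).$$
Finally, $X_2\le A_2(\sigma(b),b)=bf_2(b)/\gamma$. So $K'(b)\ge(\gamma/b)(1-K(b))$, and
$$\theta'(b)\le-\frac\gamma b\,\theta(b).$$

The increment of a non-increasing function is at most the integral of its derivative. We apply this to $\ln\theta$ on the interval where $\theta>0$.

**Claim 4.** *For two positive solutions from $r$, we have $m(b)\le u\le M(b)$ on $[b,\infty)$, and $b^\gamma\theta(b)$ is non-increasing. In particular, for $q,q'\ge b\ge r$,*
$$\frac{u(q')}{u(q)}\ \ge\ 1-\theta(r)\left(\frac rb\right)^\gamma\ \ge\ 1-\left(\frac rb\right)^\gamma. \tag{7}$$

## 6 Markets with fixed boundaries

### 6.1 The converse of the First Law

Let a market have fixed boundaries $T$. By Claims 1 and 2, $d(\cdot,p)$ and $d(\cdot,p')$ are positive solutions from every $r>q_0$. Apply (7) with $b=q$, to the two solutions in both orders, and let $r$ decrease to $q_0$. This gives (8) below.

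Now fix a price $p_*\in P$ and put $f=d(\cdot,p_*)$. By (8), $\ln(d(q,p)/f(q))$ satisfies the Cauchy criterion as $q\to\infty$. Call its limit $\ln h(p)$, and let $q'\to\infty$ in (8).

**Law A (Converse).** *In a market with fixed boundaries, for all $p,p'\in P$ and $q_0<q\le q'$,*
$$1-\left(\frac{q_0}q\right)^{\gamma}\ \le\ \chi\ \le\ \left(1-\left(\frac{q_0}q\right)^{\gamma}\right)^{-1}. \tag{8}$$
*There are positive functions $f$ and $h$ such that $d(q,p)/(f(q)h(p))$ obeys the same bounds for all $q>q_0$ and $p\in P$. If $T$ is two-sided, Decoupling holds exactly.*

### 6.2 The lowest class

Let $I=[1,\infty)$. A density with successor map $T$ satisfies
$$q_0f(q_0)=\gamma A(1,q_0),\qquad R_1(b)<R_1(q_0)\quad(1<b<q_0). \tag{9}$$
By Claim 3 it is determined by its values on $[1,q_0]$.

Conversely, take as data a positive continuous function on $[1,q_0]$ that satisfies (9). The solution from $q_0$ is positive, and the first condition in (9) makes it continuous at $q_0$. Claim 2 then applies.

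**Claim 5.** *Let $T$ be admissible on $[1,\infty)$. Restriction to $[1,q_0]$ is a bijection from the densities with successor map $T$ onto the positive continuous functions that satisfy (9).*

### 6.3 The bound is best possible

Let $I=[1,\infty)$, and fix $s$ and $1<q_0<q<q'$. On $[1,q_0]$ consider distribution functions of the form
$$N(b)=(b/q_0)^\gamma\,\omega(b).$$
Here $\omega$ is continuously differentiable, $\omega(1)=0$, $\omega(q_0)=1$, $\omega'>0$ on $[1,q_0)$, and $\omega'(q_0)=0$. Then $N'$ is positive and satisfies (9).

Fix $0<\delta<\min(1,q'-q)$ and one such function $N_1$. Choose $1<a_1<a_2<a_3<q_0$ with $N_1(a_2)-N_1(a_1)\ge1-\delta$. Choose a second such function with $N_2(a_3)\le\delta$.

Let $T$ be piecewise linear through the points
$$(1,q_0),\quad(a_1,q),\quad(a_2,q+\delta),\quad(a_3,q'),$$
with slope $1$ afterwards. It is admissible. By Claim 5, $N_1'$ and $N_2'$ extend to densities $f_1,f_2$ with successor map $T$.

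Put $G_i=g_i/g_i(q_0)$. Since $g_i(q_0)=\gamma q_0^{-\gamma}$, formula (5) gives
$$G_i(b)=1-\int_1^{\sigma(b)}\left(\frac{q_0}{T(x)}\right)^\gamma dN_i(x)\qquad(q_0\le b\le q').$$
Hence $G_1(q)\ge1-\delta$, $G_2(q')\ge1-\delta$ and $G_2(q)\le1$. Keeping only the integral over $[a_1,a_2]$ in $G_1(q')$, we get
$$\frac{f_2(q)f_1(q')}{f_1(q)f_2(q')}=\frac{G_2(q)G_1(q')}{G_1(q)G_2(q')}\le\frac{1-(1-\delta)\big(q_0/(q+\delta)\big)^\gamma}{(1-\delta)^2}. \tag{10}$$

For $\kappa>0$ define
$$d(x,p)=\frac{\kappa f_1(x)}{\sqrt{1+p}}+\frac{f_2(x)}{1+p}. \tag{11}$$
The Rising branch assumption holds on $P=(0,\infty)$, because $1/(1-s)>1$. A positive combination of $f_1$ and $f_2$ has successor map $T$. So this is a market with fixed boundaries.

Take $p=1$, let $p'\to\infty$, and then let $\kappa\to0$. The cross ratio $\chi$ tends to the left side of (10). Finally let $\delta\to0$.

**Claim 6.** *For every $s$ and all $1<q_0<q<q'$, the infimum of $\chi$ over prices and over markets on $[1,\infty)$ with fixed boundaries and $T(1)=q_0$ is exactly $1-(q_0/q)^\gamma$.*

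Exchanging $p$ and $p'$ shows that the upper bound in (8) is also best possible.

### 6.4 Ties

A single tie is enough to destroy exact Decoupling. Take $I=(0,\infty)$ and $\gamma=1$. Let $w$ be continuously differentiable on $[2,3]$ and positive on $(2,3)$, with $|w'|<1/4$ and with $w=w'=0$ at both ends.

Put $f(q)=q^{-2}$ for $q\le2$, and $f=1/4-w'$ on $[2,3]$. Continue $f$ as the solution from $3$ for the map $a\mapsto3a$. Since $A(1,3)=3/4$, the result is a density.

On $[2,3]$ we have, with $A(a,1)$ a signed integral,
$$R_a(b)=\frac14+\frac{A(a,1)-w(b)}b .$$
Elsewhere (4) applies, with $\sigma(b)=b/2$ below $2$ and $\sigma(b)=b/3$ above $3$. It follows that the unique maximizer of $R_a$ is $2a$ for $a<1$ and $3a$ for $a>1$. For $a=1$ the maximizers are $2$ and $3$.

None of this depends on $w$. Two different choices of $w$, combined as in (11), give a market whose competitive qualities do not depend on $c$ and whose demand is not decoupled.

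## 7 Recovering the market

In this section $T$ is an arbitrary two-sided admissible map.

### 7.1 The distribution of demand

For $0<r<1$, let $f_{s,r}$ be the solution from $r$ with constant positive data, scaled so that $f_{s,r}(1)=1$. For $r'<r<\min(q,1)$, Claim 4 gives
$$\left|\ln\frac{f_{s,r}(q)}{f_{s,r'}(q)}\right|\le-\ln\left(1-\left(\frac r{\min(q,1)}\right)^\gamma\right). \tag{12}$$
So $\ln f_{s,r}(q)$ converges as $r\to0$, locally uniformly in $(s,q)$.

The limit $f_s(q)$ is positive, jointly continuous, and satisfies (3) for all $b>0$. By Claim 2 it has successor map $T$. Any density with successor map $T$ is proportional to it, by (7) with $r\to0$.

**Claim 7.** *For every $s$, exactly one density $f_s$ with $f_s(1)=1$ has successor map $T$. It depends continuously on $s$.*

The construction is explicit, and (12) bounds the error made by stopping at $r$.

### 7.2 The economies of scale

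Consider a market $d=f_sh$, normalized by $h(0^+)=1$, and write $g_s(b)=b^{1-\gamma}f_s(b)$. By Section 4.1, the price of the class $(\sigma(b),b]$ solves
$$p\,h(p)^{1-s}=c\,\big(g_s(b)/\gamma\big)^{-(1-s)}.$$
It tends to $0$ with $c$. Fix $a>0$. As $c\to0$, the price of the class $(a,T(a)]$ divided by that of $(\sigma(a),a]$ tends to
$$\Pi(s)=e^{(1-s)L(s)},\qquad L(s)=\ln\frac{g_s(a)}{g_s(T(a))}>0 .$$
By Claim 7, $\Pi$ is continuous. We show that $L$ is non-increasing.

Let $s<\tilde s$, with exponents $\gamma<\tilde\gamma$, and write $f=f_s$. Fix $r<a$. Let $\tilde f$ be the solution from $r$ with exponent $\tilde\gamma$ and data $f$, and let $\tilde g(b)=b^{1-\tilde\gamma}\tilde f(b)$. Put $u=\tilde f/f$ and $v=\tilde g/g_s$. Then
$$u=1\ \text{ on }[\sigma(r),r),\qquad u(r)=\tilde\gamma/\gamma>1,\qquad u(b)=b^{\tilde\gamma-\gamma}v(b)\ \text{ for }b\ge r .$$
By (6), for $r\le b\le b'$,
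$$\ln\frac{v(b')}{v(b)}=\int_{\sigma(b)}^{\sigma(b')}\left(\frac{f(x)}{A(x,T(x))}-\frac{\tilde f(x)}{\tilde A(x,T(x))}\right)dx. \tag{13}$$
The integrand is non-negative whenever $u\ge u(x)$ on $[x,T(x)]$.

Suppose $v$ is not non-decreasing on $[r,\infty)$. Let $b\ge r$ be the largest number such that it is non-decreasing on $[r,b]$. Then $u$ is non-decreasing on $[\sigma(r),b]$, and $u(y)<u(b)$ for $y<b$.

Fix $y\in(\sigma(b),b)$. Choose $b'>b$ so close to $b$ that $\sigma(b')\le y$ and $u>u(y)$ on $[b,b']$. For every $x\in[\sigma(b),\sigma(b')]$ we then have $u\ge u(x)$ on $[x,T(x)]$. By (13), applied to subintervals, $v$ is non-decreasing on $[b,b']$. This contradicts the choice of $b$.

Hence $v(a)\le v(T(a))$, that is,
$$\ln\frac{\tilde g(a)}{\tilde g(T(a))}\le L(s).$$
As $r\to0$ the left side tends to $L(\tilde s)$, by Claim 4 applied to $\tilde f$ and $f_{\tilde s}$. So $L$ is non-increasing. It follows that $\Pi$ is strictly decreasing and tends to $1$ as $s\to1$.

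At the other end, since $g_s$ decreases,
$$g_s(T(a))=\frac{\gamma}{T(a)^{\gamma}}\int_a^{T(a)}x^{\gamma-1}g_s(x)\,dx\le g_s(a)\left(1-\left(\frac a{T(a)}\right)^\gamma\right).$$
This is a form of the inequality used by Radzik [12] to analyze Newton's method, or Dinkelbach's method [7], for maximizing a ratio. It shows that $\Pi(s)\to\infty$ as $s\to0$. Thus $\Pi$ is a bijection from $(0,1)$ onto $(1,\infty)$.

### 7.3 The general picture

**Law B (Recovery).** *Let $T$ be a two-sided admissible map, let $a>0$, and let $\pi>1$. There is exactly one pair $(s,f)$, with $f$ a density and $f(1)=1$, such that:*

- *$f$ has successor map $T$ for the exponent $s$;*
- *in the markets $fh$ with $h(0^+)=1$, the ratio of the prices just above and just below the boundary $a$ tends to $\pi$ as $c\to0$.*

For example, Lehmann notes that $s=1/2$ and $f(q)=q^{-2}$ give the price ratio $2$ of the Paris Metro. This market has $T(a)=2a$. By Law B, if each class doubles the quality and the limiting price ratio is $2$ at even one boundary, then $s=1/2$ and $f$ is proportional to $q^{-2}$.

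## 8 Boundaries that move a little

We now drop the assumption of fixed boundaries. Let $f_1=d(\cdot,p)$ and $f_2=d(\cdot,p')$ have successor maps $T_1$ and $T_2$. Let $r$ lie in the range of $T_1$ and in that of the third iterate of $T_2$. Assume, for some $\lambda>1$,
$$T_i(a)\ge\lambda a\quad(a\in I,\ i=1,2),\qquad\left|\ln\frac{\sigma_1(b)}{\sigma_2(b)}\right|\le\varepsilon\quad(b\ge r). \tag{14}$$

Use the variable $t=\gamma\ln b$, and put $\varphi_i(t)=bf_i(b)/\gamma$ and $S_i(t)=\gamma\ln\sigma_i(b)$. Equation (3) becomes
$$\varphi_i(t)=\int_{S_i(t)}^t\varphi_i .$$
Each window has length at least $\tau=\gamma\ln\lambda$. Put $t_0=\gamma\ln r$ and
$$\eta=\frac{4\gamma\varepsilon}{\tau(1-e^{-\tau/2})}.$$
Take $\varepsilon$ so small that $\gamma\varepsilon\le\tau/4$ and $\eta\le1/8$.

**The second density almost solves the first equation.** Let $t\ge t_0$. By the choice of $r$, the equation for $\varphi_2$ holds on $[S_2(t)-\tau,\infty)$. By Claim 3, $e^{-x}\varphi_2(x)$ decreases there.

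Let $x$ lie between $S_1(t)$ and $S_2(t)$. The interval $[x+\tau/4,x+\tau/2]$ is contained in $[S_2(t),t]$. Each $y$ in it satisfies
$$\varphi_2(y)\ge\int_{x-\tau/2}^x\varphi_2\ge(1-e^{-\tau/2})\,\varphi_2(x).$$
So $\varphi_2(t)\ge\frac\tau4(1-e^{-\tau/2})\varphi_2(x)$. Integrating over $x$ gives
$$\left|\varphi_2(t)-\int_{S_1(t)}^t\varphi_2\right|\le\eta\,\varphi_2(t). \tag{15}$$

Define $\ell\in(0,\tau)$ by $1-e^{-\ell}=(1-e^{-\tau})/2$. The intervals $[t-\tau,t-\ell]$ and $[t-\ell,t]$ have equal mass for the measure $e^x\,dx$. Since $e^{-x}\varphi_2(x)$ decreases,
$$\int_{t-\ell}^t\varphi_2\le\frac12\int_{t-\tau}^t\varphi_2\le\frac12\,\varphi_2(t). \tag{16}$$

**The error over one step.** Put $t_k=t_0+k\ell$. Let $\psi_k$ equal $\varphi_2$ below $t_k$ and solve the equation with window $S_1$ from $t_k$ on.

For $t\in[t_k,t_{k+1}]$ we have $S_1(t)<t_k$. So (15) gives
$$|\varphi_2(t)-\psi_k(t)|\le\eta\,\varphi_2(t)+\int_{t_k}^t|\varphi_2-\psi_k| .$$
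By (16), the maximum $W$ of $|\varphi_2-\psi_k|/\varphi_2$ on this interval satisfies $W\le\eta+W/2$. Hence $W\le2\eta$.

Thus $\psi_k/\psi_{k+1}$ lies in $[1-2\eta,1+2\eta]$ below $t_{k+1}$. Both functions are positive solutions from $t_{k+1}$. By Claim 4 their ratio lies in this interval everywhere, and $\theta\le4\eta$ at $t_{k+1}$.

**Adding the errors.** Fix $t_0<t\le t'$, corresponding to qualities $q\le q'$, and put
$$\Delta(\varphi,\psi)=\left|\ln\frac{\varphi(t)\psi(t')}{\varphi(t')\psi(t)}\right| .$$
This quantity satisfies the triangle inequality, and $\Delta(\varphi_1,\varphi_2)=|\ln\chi|$.

Use (7) when $t_{k+1}\le t$, and the uniform bound just obtained otherwise. Since $-\ln(1-z)\le2z$ for $0\le z\le1/2$,
$$\Delta(\psi_k,\psi_{k+1})\le8\eta\,\min\big(1,e^{t_{k+1}-t}\big).$$
Let $n$ be the first index with $t_n>t'$. Then $\psi_n=\varphi_2$ at $t$ and at $t'$. Summing over $k<n$,
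$$\Delta(\psi_0,\varphi_2)\le8\eta\left(\frac1{1-e^{-\ell}}+2+\frac{t'-t}\ell\right).$$
Finally, (7) gives $\Delta(\varphi_1,\psi_0)\le-\ln(1-e^{t_0-t})$.

**Law C (Stability).** *For every $s$ and $\lambda>1$ there are $C$ and $\varepsilon_0>0$ with the following property. Let $d(\cdot,p)$ and $d(\cdot,p')$ have successor maps $T_1$ and $T_2$. Let $r\in T_1(I)\cap T_2^3(I)$, and suppose (14) holds with $\varepsilon\le\varepsilon_0$. Then, for $r<q\le q'$,*
$$|\ln\chi|\le-\ln\left(1-\left(\frac rq\right)^\gamma\right)+C\varepsilon\left(1+\ln\frac{q'}q\right).$$
*If both maps are two-sided and (14) holds for all $b>0$, the first term may be omitted.*

A term of order $\varepsilon\ln(q'/q)$ is unavoidable. Take two power laws in the differentiated regime with nearby exponents $\alpha,\alpha'$. By the formulas of [9] they have $\varepsilon=O(|\alpha-\alpha'|)$, while $|\ln\chi|=|\alpha-\alpha'|\ln(q'/q)$.

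## 9 Further work and conclusions

Two questions remain open. The first concerns ties. A tie lets competition skip an interval of qualities, and Section 6.4 shows that demand has some freedom there. One would like the sharp analogue of (8) in terms of the skipped set. The second is the best constant in Law C, which matters if demand is to be estimated from boundaries observed with error.

Decoupling entered [9] as a convenient approximation. Where competition always selects a unique finite class, it is close to being equivalent to the conclusion drawn from it. Fixed boundaries imply it exactly when classes extend down to quality zero. Otherwise the only freedom is in the lowest class, and its effect decays at least as fast as $q^{-s/(1-s)}$.

We have kept the assumptions of [9] that quality is one-dimensional and that different classes share no costs. Our results do not cover the regime with one universal class, or prices beyond the rising branch.
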